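# Strong Convergence of the Variable-Weight Parallel Algorithm for Odd Strict Pseudocontractions: A Sharp log log Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the weights of the parallel algorithm may deviate from fixed positive proportions before strong convergence is lost. Suppose that the accumulated deviation at time $t$ is $O(D(t))$, where $D\ge1$ is nondecreasing. For any number $N\ge2$ of odd strict pseudocontractions in Hilbert space, and admissible step sizes, this bound guarantees strong convergence if and only if $\int^\infty dt/(t\log t\,D(t))=\infty$. Thus a deviation of order $\log\log t$ is harmless, while $(\log\log t)^{1+\varepsilon}$ can destroy strong convergence, even for two linear firmly nonexpansive mappings and convergent weights. In particular, Sakai's theorem on quasi-periodic products of projections does not extend to linear firmly nonexpansive mappings. We also obtain a strong convergence theorem without an anchor term for symmetric equilibrium problems and odd nonself-mappings.

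## 1. Introduction

Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed, and convex. The equilibrium problem for a bifunction $F:K\times K\to\mathbb R$ asks for a point of
$$\mathrm{EP}(F)=\{x\in K: F(x,y)\ge0\ \text{for all }y\in K\};\tag{1.1}$$
see [1, 2]. A mapping $T:K\to H$ is a $k$-strict pseudocontraction [3] if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\qquad x,y\in K.\tag{1.2}$$
We allow $-1\le k<1$. The value $k=0$ gives the nonexpansive mappings, and $k=-1$ gives the firmly nonexpansive ones. We call $T$ *odd* if $K=-K$ and $T(-x)=-Tx$. Every linear mapping on $H$ is odd.

In 2007, Acedo and Xu [4] proved weak convergence theorems for the parallel algorithm
$$x_{n+1}=(1-\lambda_n)x_n+\lambda_n\sum_{i=1}^N\eta_i^{(n)}T_ix_n,\qquad \eta_i^{(n)}\ge0,\quad\sum_{i=1}^N\eta_i^{(n)}=1.\tag{1.3}$$
To obtain strong convergence, and to include an equilibrium problem and nonself-mappings, Wen [5] introduced an anchor $u$ and considered
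$$u_n=J_rx_n,\qquad y_n=\alpha_nu_n+(1-\alpha_n)\sum_{i=1}^N\eta_i^{(n)}T_iu_n,\qquad x_{n+1}=\beta_nu+\gamma_nx_n+(1-\beta_n-\gamma_n)y_n.\tag{1.4}$$
Here $J_r$ is the resolvent of $F$, and the weights satisfy $\eta_i^{(n+1)}-\eta_i^{(n)}\to0$.

For general nonlinear mappings, (1.3) may fail to converge strongly even with constant weights [6, 7]. Linear and odd mappings behave better. Halperin [8] proved strong convergence of cyclic products of orthogonal projections. Bruck and Reich [9] and Baillon, Bruck, and Reich [10] proved it for the iterates of an odd averaged mapping, which covers constant and periodic parameters in (1.3).

The nonperiodic theory mainly concerns projections. Sakai [11] proved strong convergence for orthogonal projections applied in *quasi-periodic* order, meaning that every index occurs in every block of some fixed length. Arbitrary orders can fail, by work of Paszkiewicz, Kopecká, and Müller [12, 13]. Borodin and Kopecká [14] found a sharp criterion for projections onto symmetric convex sets, expressed through the distances of the chosen sets from the current iterate. The strong convergence theorems for more general operators in [15, 16] impose regularity assumptions on the operators and their fixed point sets.

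We ask how much variation of the weights makes the anchor in (1.4) necessary for mappings that would not otherwise need it. We always assume that
$$0<\lambda_n\le1,\qquad t_n:=\sum_{l<n}\lambda_l\longrightarrow\infty.$$
Fix $\mu_1,\dots,\mu_N>0$ with sum $1$, and define the *discrepancy* of the weights by
$$\Delta_n=\max_i\Big|\sum_{l<n}\lambda_l\big(\eta_i^{(l)}-\mu_i\big)\Big|.\tag{1.5}$$
Let $D:[0,\infty)\to[1,\infty)$ be nondecreasing. For $N\ge2$ and $\sup_n\lambda_n<1-k$, we prove that the bound $\Delta_n=O(D(t_n))$ guarantees strong convergence of (1.3) for all odd $k$-strictly pseudocontractive self-mappings in all Hilbert spaces **if and only if**
$$\int_2^\infty\frac{dt}{t\log t\,D(t)}=\infty.\tag{1.6}$$

Sufficiency (Theorem 3.1) requires no compactness, regularity, or slow variation, and individual weights may vanish. It therefore covers sequential methods whose order changes arbitrarily from sweep to sweep. Necessity (Theorem 3.2) already holds for linear firmly nonexpansive mappings. For constant step size and weights tending to $\mu$, we also show that $3/2$ is the critical exponent in the quantitative form $|\eta_i^{(n+1)}-\eta_i^{(n)}|=O(n^{-a})$ of Wen's condition.

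Several earlier ideas enter the proofs. The study of $\langle x_n,x_{n+l}\rangle$ for odd mappings goes back to Baillon [17]. Our comparison of iterations with differential equations is of the kind introduced by Kobayashi [18] and used for a counterexample by Güler [19]. Our construction uses the Golay–Rudin–Shapiro recursion [20] and the geometric phase of a driven oscillator, familiar from [21].

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $\operatorname{Var}$ for total variation. The letter $C$ denotes constants that may change from line to line. With $A=I-T$, inequality (1.2) is equivalent to
$$\langle Ax-Ay,x-y\rangle\ge\tfrac{1-k}{2}\|Ax-Ay\|^2.\tag{2.1}$$
In particular, $I-\lambda A$ is nonexpansive for $0\le\lambda\le1-k$.

For bifunctions we use the following standard conditions, for all $x,y,z\in K$.

(A1) $F(x,x)=0$.

(A2) $F(x,y)+F(y,x)\le0$.

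(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$.

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** (see [1, 2]). *Assume (A1)–(A4), and let $r>0$. For each $x\in H$ there is exactly one point $z=J_rx\in K$ with $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in K$. The mapping $J_r$ is firmly nonexpansive, and $\operatorname{Fix}J_r=\mathrm{EP}(F)$.*

**Lemma 2.2.** *If $T$ is an odd strict pseudocontraction and $A=I-T$, then*
$$|\langle Ax,y\rangle+\langle x,Ay\rangle|\le\langle Ax,x\rangle+\langle Ay,y\rangle,\qquad x,y\in K.$$

*Proof.* Apply (2.1) to the pairs $(x,y)$ and $(x,-y)$. □

The rest of this section prepares the counterexamples. Let $H_0=L^2(\mathbb R^2;\mathbb C^2)$, with variables $(q,\xi)$ and with the real part of the usual inner product. Let
$$V=\{z\in H_0:\ \partial_qz,\ \partial_\xi z,\ \xi z\in H_0\},$$
with its natural Hilbert norm. We identify $H_0$ with the first summand of $\mathcal H=H_0\oplus H_0$. A bounded linear operator $M:V\to H_0$ is *skew* if $\langle Mv,v\rangle=0$ for all $v\in V$. For example, $\partial_q$ is skew.

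**Lemma 2.3.** *For every skew $M$ there is an orthogonal operator $U$ on $\mathcal H$ such that the firmly nonexpansive mapping $T=(I+U)/2$ satisfies*
$$\|Tx-z+Mv\|^2\le\|x-z\|^2+\|z-v-Mv\|^2,\qquad x,z\in\mathcal H,\ v\in V.\tag{2.2}$$

*Proof.* Since $\|v\pm Mv\|^2=\|v\|^2+\|Mv\|^2$, the rule $v+Mv\mapsto v-Mv$ defines a linear isometry. Its domain and range have infinite-dimensional orthogonal complements in the separable space $\mathcal H$, so it extends to an orthogonal operator $U$.

We have $(I-T)(v+Mv)=Mv$. By (2.1), the vector $p=(I-T)x-Mv$ satisfies $\langle p,x-v-Mv\rangle\ge\|p\|^2$. Hence
$$\|x-z-p\|^2\le\|x-z\|^2+2\langle p,z-v-Mv\rangle-\|p\|^2,$$
which gives (2.2). □

The next lemma shows that a scalar oscillation of mean zero can reverse a vector, whatever the phase of the oscillation. Let $\psi_0(\xi)=\pi^{-1/4}e^{-\xi^2/2}$. Define skew-symmetric operators in $L^2(\mathbb R_\xi;\mathbb C)$ by
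$$B(\theta)=\sqrt3\,\big(\cos2\theta\;\partial_\xi+\mathrm i\sin2\theta\;\xi\big)\quad\text{for }0\le\theta\le2\pi,\qquad B(\theta)=0\quad\text{otherwise}.$$

**Lemma 2.4.** *There is a Lipschitz mapping $\Psi:\mathbb R^2\to L^2(\mathbb R_\xi;\mathbb C)$, with $\|\Psi\|=1$ and with $\|\partial_\xi\Psi\|+\|\xi\Psi\|$ bounded, such that*
$$\partial_\theta\Psi(\theta,\varphi)=\cos(\theta+\varphi)B(\theta)\Psi(\theta,\varphi)\qquad(\theta\ne0,2\pi).$$
*Moreover, $\Psi=\psi_0$ for $\theta\le0$ and $\Psi=-\psi_0$ for $\theta\ge2\pi$.*

*Proof.* For $0\le\theta\le2\pi$, define real functions $a,b$ by
$$a+\mathrm ib=\sqrt3\int_0^\theta\cos(s+\varphi)e^{2\mathrm is}\,ds=\frac{\sqrt3\,e^{-\mathrm i\varphi}}{2\mathrm i}(e^{\mathrm i\theta}-1)+\frac{\sqrt3\,e^{\mathrm i\varphi}}{6\mathrm i}(e^{3\mathrm i\theta}-1),$$
and put
$$\Psi(\theta,\varphi)(\xi)=\exp\Big(\mathrm ib\xi+\mathrm i\int_0^\theta b\,da\Big)\psi_0(\xi+a).$$
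Differentiation gives $\partial_\theta\Psi=(a'\partial_\xi+\mathrm ib'\xi)\Psi$, which is the required equation.

The curve $a+\mathrm ib$ is closed. A closed curve $\sum c_me^{\mathrm im\theta}$ has signed area $\pi\sum m|c_m|^2$, so
$$-\oint b\,da=\pi\Big(\frac34+\frac{3}{12}\Big)=\pi.$$
Thus $\Psi(2\pi,\varphi)=-\psi_0$ for every $\varphi$. Extend $\Psi$ by its boundary values. The bounds follow from the explicit formula, which is smooth and periodic in $\varphi$. □

**Proposition 2.5.** *Let $M_1,\dots,M_N$ be skew, and let $T_1,\dots,T_N$ be given by Lemma 2.3. Let $\eta_i(t)\ge m>0$ be continuous functions with sum $1$. Suppose that a locally bounded measurable curve $z:[0,\infty)\to V$ satisfies*
$$z(t)=z(0)-\sum_i\int_0^t\eta_iM_iz\,ds+b(t),\qquad \int_0^\infty G^2\,dt+(\operatorname{Var}b)^2\le\delta^2,$$
*where $G=\sum_i\|M_iz\|$. Suppose also that*
$$\Big|\sum_{l<n}\lambda_l\eta_i^{(l)}-\int_0^{t_n}\eta_i\,dt\Big|\le N\qquad\text{for all }i,n.\tag{2.3}$$
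*Then the sequence (1.3) with $x_0=z(0)$ satisfies $\|x_n-z(t_n)\|\le C\delta$, where $C$ depends only on $N$ and $m$.*

*Proof.* Define $s_{i,n}$ by $\int_0^{s_{i,n}}\eta_i\,dt=\sum_{l<n}\lambda_l\eta_i^{(l)}$. Both $s_{i,n}$ and $s_{i,n+1}$ belong to $I_n=\{t\ge0:|t-t_n|\le N/m+1\}$. Put
$$z_n=z(0)-\sum_i\int_0^{s_{i,n}}\eta_iM_iz\,dt+b(t_n),\qquad \rho_n=\int_{I_n}G\,dt+\operatorname{Var}(b;I_n).$$
Then $\|z_n-z(t)\|\le\rho_n$ for $t\in I_n$. Since $\sum_n\lambda_n1_{I_n}\le C$, the Cauchy–Schwarz inequality gives $\sum_n\lambda_n\rho_n^2\le C\delta^2$. Also $\sup_n\rho_n\le C\delta$.

When $\eta_i^{(n)}>0$, let $v_{i,n}$ be the mean of $z$ over $[s_{i,n},s_{i,n+1}]$ with respect to $\eta_i\,dt$. Terms with $\eta_i^{(n)}=0$ are omitted below. We have
$$z_{n+1}=z_n-\lambda_n\sum_i\eta_i^{(n)}M_iv_{i,n}+b(t_{n+1})-b(t_n).$$
Convexity of the squared norm and (2.2) give
$$\|x_{n+1}-z_{n+1}\|\le\big(\|x_n-z_n\|^2+a_n\big)^{1/2}+\|b(t_{n+1})-b(t_n)\|,$$
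where
$$a_n=2\lambda_n\rho_n^2+2\lambda_n\sum_i\eta_i^{(n)}\|M_iv_{i,n}\|^2.$$
By Jensen's inequality, $\lambda_n\eta_i^{(n)}\|M_iv_{i,n}\|^2\le\int_{s_{i,n}}^{s_{i,n+1}}\eta_i\|M_iz\|^2dt$. Hence $\sum a_n\le C\delta^2$. Induction gives $\|x_n-z_n\|\le(\sum_l a_l)^{1/2}+\operatorname{Var}b$, and the assertion follows. □

We now construct a curve that escapes to infinity although the integral of its squared speed is small. It is a pulse travelling along the $q$-axis. At each stage, a translation-invariant change of coordinates turns the pulse into a much longer string of signed copies of itself. Lemma 2.4 then removes the signs. This leaves a long flat pulse, which changes slowly under translation.

**Proposition 2.6.** *Let $L_j,w_j,\tau_j,\epsilon_j$ be positive numbers with $\epsilon_j\to0$. Suppose that $L_{j+1}/L_j\in\{4,8,16,\dots\}$ and $2\pi\tau_j\le w_j$ for large $j$, and that*
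$$\sum_j\Big(\sqrt{\frac{w_j}{L_j}}+\frac{L_{j+1}}{L_jw_j}+\frac1{\epsilon_j^2\tau_j}\Big)<\infty.\tag{2.4}$$
*For every $\delta>0$ there are an index $j_0$, a skew operator $W$, a locally Lipschitz function $c:[0,\infty)\to[-\delta,\delta]$, a locally bounded measurable curve $z:[0,\infty)\to V$, and a step function $b$ with the following properties.*

*(a) We have $z(t)=z(0)+\int_0^t(-\partial_qz+cWz)\,ds+b(t)$, and*
$$\int_0^\infty\big(\|\partial_qz\|^2+\|Wz\|^2\big)dt+(\operatorname{Var}b)^2\le\delta^2.$$

*(b) As $t\to\infty$, $\|z(t)\|\to1$ and $z(t)\rightharpoonup0$.*

*(c) Both $c(t)$ and $\int_0^tc$ vanish outside the intervals $[4L_{j+1},7L_{j+1}]$, $j\ge j_0$. On the $j$th interval,*
$$|c|\le\epsilon_j,\qquad |c'|\le2\epsilon_j/\tau_j\ \text{ a.e.},\qquad\Big|\int_0^tc\Big|\le2\epsilon_j\tau_j.$$

*Proof.* Take $j_0$ large and consider only $j\ge j_0$. In particular, $w_j\le L_j/4$ and $\epsilon_j\le\min\{1,\delta\}$.

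*Step 1: changes of coordinates.* On pairs of functions of $q$, define the orthogonal operators
$$R_h(f,g)=2^{-1/2}\big(f+g(\cdot-h),\ f-g(\cdot-h)\big),\qquad Z_j(f,g)=\big(f,\ g(\cdot-L_{j+1})\big).$$
They also act on $H_0$, where they commute with translations, $\partial_q$, $\partial_\xi$, and $\xi$. Put
$$Q_{j_0}=I,\qquad Q_{j+1}=R_{L_{j+1}/2}\cdots R_{4L_j}R_{2L_j}R_{L_j}Q_j,\qquad\Theta_j=Z_jQ_{j+1},$$
where the subscripts of $R$ double from $L_j$ up to $L_{j+1}/2$. The translations occurring in $Q_j$ lie in $[0,L_j]$, and those in $\Theta_j$ lie in $[0,2L_{j+1}]$.

Consider the unit vectors
$$p_j=(2L_j)^{-1/2}1_{[0,L_j)}\,(1,1),\qquad P_j=Z_jp_{j+1}.$$
If $f$ and $g$ take the values $\pm s$ on $[0,h)$ and vanish elsewhere, then both components of $R_h(f,g)$ take the values $\pm s/\sqrt2$ on $[0,2h)$ and vanish elsewhere. The two components of $P_j$ have disjoint supports. Therefore
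$$\Theta_jQ_j^*p_j=\sigma_jP_j,\qquad\Theta_j^*P_j=Q_{j+1}^*p_{j+1},\tag{2.5}$$
where $\sigma_j:\mathbb R\to\{-1,1\}$ is constant on each interval $[lL_j,(l+1)L_j)$, $l\in\mathbb Z$. We take $\sigma_j=1$ outside $[0,2L_{j+1})$.

*Step 2: the operator and the control.* Put $q_j=6L_{j+1}$ and
$$(W_jz)(q)=\frac1{\epsilon_j\tau_j}B\Big(\frac{q-q_j}{\tau_j}\Big)z(q),\qquad W=\sum_j\Theta_j^*W_j\Theta_j.$$
By (2.4), the series converges in the norm of operators from $V$ to $H_0$, and $W$ is skew. Its $j$th term annihilates every function that vanishes for $q\in[4L_{j+1},7L_{j+1}]$.

Let $m_j(s)=(1-\sigma_j(q_j-s))/2$, and define
$$c=\sum_jc_j,\qquad c_j(t)=\frac{\epsilon_j\cos(t/\tau_j)}{2\pi\tau_j}\int_{t-2\pi\tau_j}^tm_j(s)\,ds.$$
The function $c_j$ is supported in $[4L_{j+1},7L_{j+1}]$ and satisfies the first two bounds in (c). Furthermore,
$$\int_0^tc_j=\frac{\epsilon_j}{2\pi\tau_j}\int_0^tm_j(s)\int_s^{\min\{t,\,s+2\pi\tau_j\}}\cos(u/\tau_j)\,du\,ds.$$
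The inner integral vanishes for $s\le t-2\pi\tau_j$, and its modulus is always at most $2\tau_j$. This proves (c).

*Step 3: the curve.* Let $\chi_j(y)$ be $0$ when $\operatorname{dist}(y,L_j\mathbb Z)\le w_j$, be $1$ when this distance is at least $2w_j$, and be linear in between. Writing $y=q-t$, define
$$\zeta_j(t)(q)=\chi_j(y)\sigma_j(y)P_j(y)\cdot\begin{cases}\psi_0,&\sigma_j(y)=1,\\[3pt] \Psi\Big(\dfrac{q-q_j}{\tau_j},\dfrac{q_j-y}{\tau_j}\Big),&\sigma_j(y)=-1.\end{cases}$$
This is Lipschitz in $(t,q)$, because $\chi_j$ vanishes near the jumps of $\sigma_j$ and $P_j$.

Suppose that $\chi_j(y)\ne0$ and $q_j\le y+t\le q_j+2\pi\tau_j$. Since $2\pi\tau_j\le w_j$, we have $m_j=(1-\sigma_j(y))/2$ throughout $[t-2\pi\tau_j,t]$. Thus $c_j(t)=0$ if $\sigma_j(y)=1$, and $c_j(t)=\epsilon_j\cos(t/\tau_j)$ otherwise. Lemma 2.4 now gives
$$\partial_t\zeta_j=-\partial_q\zeta_j+c_jW_j\zeta_j.\tag{2.6}$$

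Let stage $j$ be the time interval $[10L_j,10L_{j+1})$, with stage $j_0$ extended back to $0$. During stage $j$ we have $c=c_j$, and we set $z(t)=\Theta_j^*\zeta_j(t)$.

We check that only the $j$th term of $W$ acts on $z(t)$ during this stage. The operator $\Theta_jQ_j^*$ involves only translations by multiples of $L_j$, so it commutes with multiplication by $\chi_j$. For $t\le4L_{j+1}$, it follows from (2.5) that $z(t)$ is the translate by $t$ of $Q_j^*(\chi_jp_j)\psi_0$. Its support in $q$ then lies in $[t-L_j,t+L_j]$. During the rest of the stage, its support lies in
$$[t-2L_{j+1},\,t+2L_{j+1}]\subset[2L_{j+1},\,12L_{j+1}].$$
Earlier terms of $W$, if there are any, involve only $q\le7L_j$. Later terms involve only $q\ge16L_{j+1}$. Hence $Wz=\Theta_j^*W_j\zeta_j$. By (2.6), the equation in (a) holds, with $b$ collecting the jumps between stages.

The supports move to infinity, and $1-4w_j/L_j\le\|z(t)\|^2\le1$ during stage $j$. This proves (b).

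*Step 4: estimates.* At the end of stage $j$, the left limit of $z$ and its new value are the translates by $10L_{j+1}$ of
$$\Theta_j^*(\chi_jP_j)\psi_0\qquad\text{and}\qquad Q_{j+1}^*(\chi_{j+1}p_{j+1})\psi_0.$$
By (2.5), the jump has norm at most $2\sqrt{w_j/L_j}+2\sqrt{w_{j+1}/L_{j+1}}$.

For each $y$, the point $y+t$ spends time $2\pi\tau_j$ in $[q_j,q_j+2\pi\tau_j]$. Also, $\int|P_j|^2=1$ and $\int|\chi_j'|^2|P_j|^2=2/(L_jw_j)$. Lemma 2.4 and Fubini's theorem therefore give
$$\int_{\text{stage }j}\|Wz\|^2dt\le\frac C{\epsilon_j^2\tau_j},\qquad\int_{\text{stage }j}\|\partial_qz\|^2dt\le\frac{CL_{j+1}}{L_jw_j}+\frac C{\tau_j},$$
with an absolute constant $C$. By (2.4), the estimate in (a) holds when $j_0$ is large. □

## 3. Main Results

**Theorem 3.1.** *Let $T_1,\dots,T_N:K\to K$ be odd $k$-strict pseudocontractions, and let $\sup_n\lambda_n<1-k$. Suppose that $\Delta_n=O(D(t_n))$, where $D$ satisfies (1.6). Then, for every $x_0\in K$, the sequence (1.3) converges strongly to a point of $\mathcal F=\bigcap_i\operatorname{Fix}T_i$. If $K=H$ and the mappings are linear, the limit is the projection $P_{\mathcal F}x_0$.*

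*Proof. Step 1: energy.* Put $A_i=I-T_i$ and $e_i(x)=\langle A_ix,x\rangle$. Since $A_i0=0$, (2.1) gives $\|A_ix\|^2\le2e_i(x)/(1-k)$. Consequently,
$$\|x_{n+1}\|^2\le\|x_n\|^2-2\Big(1-\frac{\lambda_n}{1-k}\Big)\lambda_n\sum_i\eta_i^{(n)}e_i(x_n).$$
Thus $\|x_n\|$ decreases to some $\varrho\ge0$, and
$$E_m:=\sum_{n\ge m}\lambda_n\sum_i\eta_i^{(n)}e_i(x_n)\longrightarrow0.\tag{3.1}$$

*Step 2: a separate clock for each mapping.* Let $t_{i,n}=\mu_i^{-1}\sum_{l<n}\lambda_l\eta_i^{(l)}$. After multiplying $D$ by a constant, we have $|t_{i,n}-t_n|\le D(t_n)$ for all $i,n$. Put
$$S_j=2^{2^j},\qquad d_j=D(S_j^{16})+1,\qquad\mathcal J=\{j\ge1:d_j\le j^2\}.$$
The integral in (1.6), taken over $[S_j,S_{j+1}]$, is at most $(\log2)/D(S_j)$. Since $S_j^{16}=S_{j+4}$, it follows that $\sum_j1/d_j=\infty$. Hence
$$\sum_{j\in\mathcal J}1/d_j=\infty.\tag{3.2}$$
If $n_j$ is the last index with $t_{n_j}\le S_j^{16}$, then $t_{i,n_j}\ge S_j^{16}-d_j$. Taking $j\in\mathcal J$ shows that $t_{i,n}\to\infty$.

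Define $X_i(s)=x_n$ for $t_{i,n}\le s<t_{i,n+1}$. Then
$$x_n=x_0-\sum_i\mu_i\int_0^{t_{i,n}}A_iX_i(s)\,ds.\tag{3.3}$$
We compare $x_n$ with the curve obtained by stopping all the clocks at the same time:
$$y(t)=x_0-\sum_i\mu_i\int_0^tA_iX_i(s)\,ds.$$
Set $g=\sum_i\mu_i\|A_iX_i\|$ and $e=\sum_i\mu_ie_i(X_i)$. Then $\int_0^\infty e=E_0<\infty$ and $g^2\le2e/(1-k)$.

*Step 3: good scales.* The numbers
$$\varepsilon_j=\int_{S_j^{1/2}}^{S_j^{16}}g^2\,dt$$
are summable, because these intervals have bounded overlap. By (3.2), there is a subsequence of $\mathcal J$ along which $d_j\varepsilon_j\to0$. All limits in $j$ below are taken along this subsequence, and we write $S,d,\varepsilon$ for $S_j,d_j,\varepsilon_j$.

Let $j$ be large, let $t\in[S,S^{11}]$, and put $h(t)=\int_{t-2d}^{t+2d}g$. If $|t_n-t|\le d$, then every $t_{i,n}$ is within $2d$ of $t$. Hence (3.3) gives
$$\|x_n-y(t)\|\le h(t).\tag{3.4}$$
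This applies to the index $n$ that defines $X_i(t)$. Indeed, $t_{i,n}\le t<t_{i,n_j}$ forces $n<n_j$, and then $t_{i,n}\le t<t_{i,n+1}$ gives $|t_n-t|\le d$. Therefore
$$\|X_i(t)-y(t)\|\le h(t)\le2\sqrt{d\varepsilon},\qquad\|h\|_{L^2[S,S^{11}]}\le4d\sqrt\varepsilon,\tag{3.5}$$
by the Cauchy–Schwarz and Minkowski inequalities. In particular, $\|y(t)\|\to\varrho$ uniformly on $[S,S^{11}]$.

By averaging, choose $\ell\in[S^4,2S^4]$ such that $v=S+\ell$ satisfies
$$g(v)+h(v)\le5d\sqrt\varepsilon\,S^{-2}.\tag{3.6}$$
Put $\bar y_j=y(v)$.

*Step 4: comparison with much later times.* For almost every $t\in[S,2S^{10}]$,
$$-\frac d{dt}\langle y(t),y(t+\ell)\rangle=\sum_i\mu_i\big(\langle A_iX_i(t),y(t+\ell)\rangle+\langle y(t),A_iX_i(t+\ell)\rangle\big).$$
In the $i$th term, replace $y$ by $X_i$ using (3.5), and apply Lemma 2.2. This bounds the modulus of the derivative by
$$e(t)+e(t+\ell)+g(t)h(t+\ell)+h(t)g(t+\ell).$$
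Consequently, for every $s\in[S,2S^{10}]$,
$$\big|\langle y(S),\bar y_j\rangle-\langle y(s),y(s+\ell)\rangle\big|\le2\int_S^\infty e+8d\varepsilon\longrightarrow0.$$
By averaging again, choose $s\in[S^{10},2S^{10}]$ with
$$\|y(s+\ell)-y(s)\|\le\int_s^{s+\ell}g\le\ell\sqrt\varepsilon\,S^{-5}\longrightarrow0.$$
It follows that
$$\langle y(S),\bar y_j\rangle\longrightarrow\varrho^2,\qquad\|\bar y_j\|\longrightarrow\varrho.\tag{3.7}$$

*Step 5: comparison with a fixed iterate.* Lemma 2.2, (3.5), and boundedness of the iterates give, for all $i$ and $l$,
$$|\langle A_ix_l,\bar y_j\rangle|\le|\langle A_ix_l,X_i(v)\rangle|+Ch(v)\le e_i(x_l)+C\big(g(v)+h(v)\big).$$
Fix $m$, and for large $j$ choose $n>m$ with $|t_n-S|\le1$. Multiply the last inequality by $\lambda_l\eta_i^{(l)}$, and sum over $i$ and $m\le l<n$. By (3.6) and $d\le j^2$,
$$|\langle x_m-x_n,\bar y_j\rangle|\le E_m+C(S+1)d\sqrt\varepsilon\,S^{-2}=E_m+o(1).$$
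By (3.4), $x_n-y(S)\to0$. Together with (3.7), this yields
$$\limsup_j\|x_m-\bar y_j\|^2\le\|x_m\|^2-\varrho^2+2E_m=:\omega_m.$$
The vectors $\bar y_j$ do not depend on $m$, so $\|x_m-x_{m'}\|\le\sqrt{\omega_m}+\sqrt{\omega_{m'}}$. Since $\omega_m\to0$, the sequence converges strongly to some $x\in K$.

For each $i$ we have $\sum_n\lambda_n\eta_i^{(n)}=\infty$. Hence (3.1) forces $e_i(x)=0$, and so $x\in\mathcal F$. In the linear case, apply Lemma 2.2 to $x_n$ and arbitrary multiples of $p\in\mathcal F$. This gives $\langle A_ix_n,p\rangle=0$. Thus $x-x_0\perp\mathcal F$, which means that $x=P_{\mathcal F}x_0$. □

**Theorem 3.2.** *Let $N\ge2$, let $\mu$ and $\{\lambda_n\}$ be as in Section 1, and suppose that the integral in (1.6) is finite. Then there are linear firmly nonexpansive mappings $T_1,\dots,T_N$ on a separable Hilbert space, a point $x_0$, and weights with $\Delta_n=O(D(t_n))$ for which (1.3) does not converge strongly. The weights can be chosen in either of the following ways:*

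*(i) $\eta_i^{(n)}\ge\mu_i/2$ and $\eta_i^{(n)}\to\mu_i$ for every $i$;*

*(ii) each $\eta^{(n)}$ is a coordinate vector, so that one mapping is used at each step. If $\lambda_n$ is constant, the resulting order is quasi-periodic.*

*Proof.* Put
$$L_j=2^{\lceil(4/3)^j\rceil},\qquad w_j=L_j^{1/2},\qquad d_j=\min\{D(L_j),j^2\}.$$
Since $\log\log L_j-\log\log L_{j-1}\to\log(4/3)$ and $D$ is nondecreasing, we have $\sum1/d_j<\infty$. Choose $\epsilon_j\to0$ so slowly that $\epsilon_j\ge1/j$ and $\sum1/(\epsilon_jd_j)<\infty$. Set $\tau_j=d_j/\epsilon_j\le j^3$. Then
$$\sqrt{\frac{w_j}{L_j}}=L_j^{-1/4},\qquad\frac{L_{j+1}}{L_jw_j}\le2L_j^{-1/6},\qquad\frac1{\epsilon_j^2\tau_j}=\frac1{\epsilon_jd_j}.$$
Thus Proposition 2.6 applies. Take $W,c,z$ from it, with $\delta<\min_i\mu_i/2$. By (c),
$$c(t)\longrightarrow0,\qquad\Big|\int_0^tc\Big|\le2D(t).\tag{3.8}$$

Define
$$M_1=\partial_q-\frac{\mu_2}{\mu_1+\mu_2}W,\qquad M_2=\partial_q+\frac{\mu_1}{\mu_1+\mu_2}W,\qquad\eta_1=\mu_1+c,\qquad\eta_2=\mu_2-c,$$
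and put $M_i=\partial_q$, $\eta_i=\mu_i$ for $i\ge3$. Then $\sum_i\eta_iM_i=\partial_q-cW$. Let $T_i=(I+U_i)/2$ be given by Lemma 2.3, and let $x_0=z(0)$.

For sufficiently small $\delta$, Proposition 2.5 gives $\|x_n-z(t_n)\|\le1/4$ whenever the weights satisfy (2.3). Suppose that $x_n\to x$. Then $z(t_n)\rightharpoonup0$ gives $\|x\|\le1/4$, whereas $\|z(t_n)\|\to1$ gives $\|x\|\ge3/4$. This is impossible. By (3.8), all weights satisfying (2.3) have $\Delta_n\le2D(t_n)+N$.

It remains to choose such weights. For (i), take
$$\eta_i^{(n)}=\frac1{\lambda_n}\int_{t_n}^{t_{n+1}}\eta_i(t)\,dt.\tag{3.9}$$
For (ii), use at step $n$ an index that maximizes the deficit $\int_0^{t_n}\eta_i-\sum_{l<n}\lambda_l\eta_i^{(l)}$. The deficits sum to zero, so the selected one is nonnegative. It decreases by at most $1$, and the others do not decrease. All deficits therefore stay in $[-1,N-1]$, which proves (2.3). If $\lambda_n=\lambda$, then (2.3) shows that index $i$ occurs in every block of more than $4N/(\lambda\mu_i)$ steps. □

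With $K=H$, $F=0$, and $\beta_n=0$, scheme (1.4) becomes (1.3) with $\lambda_n=(1-\gamma_n)(1-\alpha_n)$. Part (i) therefore shows that its anchor cannot be omitted, even for two linear mappings and weights with positive limits. The next theorem says how quickly the weights must settle.

**Theorem 3.3.** *Let $N\ge2$ and $\lambda_n=\lambda<1-k$. Consider weights such that $\eta_i^{(n)}\to\mu_i>0$ and*
$$\max_i\big|\eta_i^{(n+1)}-\eta_i^{(n)}\big|=O(n^{-a}).$$
*If $a>3/2$, then (1.3) converges strongly for all odd $k$-strict pseudocontractions $T_i:K\to K$. If $a<3/2$, it can fail to converge strongly for linear firmly nonexpansive mappings.*

*Proof.* If $a>3/2$, then $\sum_n|\eta_i^{(n)}-\mu_i|^2<\infty$. Step 1 of the proof of Theorem 3.1 gives $\sum_n\|A_ix_n\|^2<\infty$. Let $T=I-\lambda\sum_i\mu_iA_i$. By the Cauchy–Schwarz inequality, $\sum_n\|x_{n+1}-Tx_n\|<\infty$. Since $T$ is nonexpansive,
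$$\sup_l\|x_{m+l}-T^lx_m\|\longrightarrow0\qquad(m\to\infty).$$
Each sequence $\{T^lx_m\}_l$ converges by Theorem 3.1. Hence $\{x_n\}$ is Cauchy.

For the second assertion, repeat the construction of Theorem 3.2 with
$$L_j=4^j,\qquad w_j=L_j/j^4,\qquad\tau_j=w_j/(2\pi),\qquad\epsilon_j=j\tau_j^{-1/2}.$$
These satisfy the hypotheses of Proposition 2.6. By part (c) of that proposition, the weights (3.9) tend to $\mu$ and have increments $O(n^{-3/2}\log^7n)$. □

We do not decide the endpoint $a=3/2$. Note also that the first part of Theorem 3.3 covers some weights with large discrepancy. Thus (1.6) characterizes the bounds $D$ that guarantee convergence, not the individual weight sequences that do so.

Taking $\lambda_n=1$ and coordinate vectors as weights gives a result on products. Recall that the Douglas–Rachford operator of two closed subspaces $E,E'$ is $\frac12\big(I+(2P_{E'}-I)(2P_E-I)\big)$. Cyclic products of these operators were studied in [22].

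**Theorem 3.4.** *(i) Let $T_1,\dots,T_N:K\to K$ be odd and firmly nonexpansive. Suppose that each index $i$ occurs $\mu_in+O(\log\log n)$ times among $i_0,\dots,i_{n-1}$. Then $x_{n+1}=T_{i_n}x_n$ converges strongly to a common fixed point. In particular, this holds for every concatenation of permutations of $\{1,\dots,N\}$.*

*(ii) For every $\varepsilon>0$ there are two Douglas–Rachford operators of closed subspaces and a quasi-periodic order, with counts $n/2+O((\log\log n)^{1+\varepsilon})$, for which some orbit does not converge strongly.*

*Proof.* Part (i) is Theorem 3.1 with $k=-1$. For (ii), take the mappings $T_i=(I+U_i)/2$ from Theorem 3.2(ii), with $N=2$ and $\mu_1=\mu_2=1/2$. In $\mathcal H\oplus\mathcal H$, put
$$E_0=\{(x,x):x\in\mathcal H\},\qquad E_i=\{(U_ix,x):x\in\mathcal H\}.$$
The reflections in these subspaces are $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(U_iy,U_i^{-1}x)$. Hence the Douglas–Rachford operator of $E_0,E_i$ maps $(x,0)$ to $(T_ix,0)$. □

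Finally, we return to equilibrium problems and nonself-mappings.

**Theorem 3.5.** *Let $K=-K$, and let $F$ satisfy (A1)–(A4) and $F(-x,-y)=F(x,y)$. Let $T_1,\dots,T_N:K\to H$ be odd $k$-strict pseudocontractions, $0\le k<1$. In (1.4), take $\beta_n=0$, $\alpha_n=\alpha\in[k,1)$, and $\gamma_n\in(0,1)$ with $\inf_n\gamma_n>0$ and $\sum_n(1-\gamma_n)=\infty$. Define $t_n$ and $\Delta_n$ using $\lambda_n=1-\gamma_n$. If $\Delta_n=O(D(t_n))$ and (1.6) holds, then $\{x_n\}$ converges strongly to a point of $\mathrm{EP}(F)\cap\bigcap_i\operatorname{Fix}T_i$.*

*Proof.* By the uniqueness in Lemma 2.1, $J_r$ is odd. Thus $\widetilde T_i=(\alpha I+(1-\alpha)T_i)J_r$ is an odd nonexpansive self-mapping of $H$, and (1.4) is (1.3) for these mappings. By Theorem 3.1, $x_n\to x$, where $\widetilde T_ix=x$ for every $i$. Now
$$\|x\|^2=\|\widetilde T_ix\|^2\le\|J_rx\|^2\le\|x\|^2-\|x-J_rx\|^2.$$
Hence $x=J_rx\in\mathrm{EP}(F)$, and consequently $T_ix=x$ for every $i$. □
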